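# A Short Proof of the Minimax Regret Bound for Reinforcement Learning with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the agent sees its trajectory and the sum of its rewards, but not the individual rewards. Zhang, Chen, Lee, Du and Wang (2025) proved that, with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, regret $\tilde O(\sqrt{SAH^3K})$ is attainable up to lower-order terms. We give a short, self-contained proof of their theorem, with the stronger bound $\tilde O(\sqrt{SAH^3K}+S^2AH^4)$ for every $K$. The proof rests on (i) a single trajectory bonus, which both directs exploration and decides when to stop, and (ii) a single constant-factor comparison between the true and empirical transition kernels. It needs no reference model, optimal design or matrix concentration.

## 1. Introduction

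In RL with trajectory feedback (Efroni et al., 2021), the agent receives one number per episode: the total reward it collected. This models tasks in which a complete attempt can be scored but its individual steps cannot.

Even when every reward is observed, the worst-case regret is $\Omega(\sqrt{SAH^3K})$ for large $K$ (Domingues et al., 2021). Zhang et al. (2025, Theorem 5.6) matched this rate under trajectory feedback by proving the high-probability bound

$$\tilde O\Big(\sqrt{SAH^3K}+\sqrt{S^3A^2H^3}\,K^{3/8}+\sqrt{S^{11}A^3H^{19}}\,K^{1/4}+\sqrt{S^{17}A^3H^{27}}\Big).\tag{1}$$

Their method consists of six procedures. A four-part first stage learns a reference transition model, and each later batch solves two experimental design problems in that model.

**Our contribution.** We prove the same theorem with a six-line algorithm and four short lemmas.

**Theorem 1.1** (Informal version of Theorem 5.5). *For every $K\ge1$, every $\delta\in(0,1)$ and every episodic MDP with trajectory feedback, Algorithm 1 has regret $\tilde O(\sqrt{SAH^3K}+S^2AH^4)$ with probability at least $1-\delta$.*

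Here $\tilde O$ hides powers of $\log(SAHK/\delta)$. The assumptions are those of Zhang et al. (2025), and $S^2AH^4$ is at most the last term of (1). Hence Theorem 1.1 implies (1) in full. The only concentration results we use are two textbook scalar inequalities, stated in Appendix A.

**Why the proof is short.** To eliminate policies, it suffices to know their suboptimality up to a constant factor. Suboptimality is the expectation of a nonnegative function of the trajectory. So are the other two quantities in the analysis, the bonus and the total variance. The plain empirical kernel preserves such expectations up to a constant factor, with an additive error that the bonus covers. One lemma, applied three times, therefore replaces both the reference model and the separate variance analysis of $V^*-V^\pi$.

**Computational efficiency.** Algorithm 1 keeps an exponentially large policy set, as the earlier algorithm does, and is not efficient. It may also change policy after every episode, whereas the earlier algorithm works in few batches. Neither property is part of the regret theorem.

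## 2. Related Work

**RL with limited feedback.** Efroni et al. (2021) introduced the model and the use of least squares on trajectory features. Cassel et al. (2024) treated linear MDPs. The closest work is Zhang et al. (2025), which to our knowledge contains the only earlier proof of the optimal rate. We keep its policy elimination framework and its key idea: take the union bound for the regression error over trajectories rather than policies.

Adversarial rewards were studied by Cohen et al. (2021), Lancewicki & Mansour (2025) and Levy et al. (2026a). That problem has an $\Omega(\sqrt{SAH^4K})$ lower bound (Lancewicki & Mansour, 2025), so worst-case guarantees for it cannot imply (1).

**Linear bandits.** Choosing actions within a stage without looking at that stage's rewards, so that fixed-design bounds apply, goes back to Auer (2002). The determinant argument in Lemma 5.3 is the usual elliptical potential (see Abbasi-Yadkori et al., 2011).

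**Exploration in the standard RL setting.** Playing an uncertain policy until none remains is the scheme of Kaufmann et al. (2021) and Ménard et al. (2021), and the latter use inverse-count bonuses. Versions of the two parts of our bonus appear in the offline design routines of Zhang et al. (2022; 2025). The total variance bound and the factor $1+1/H$ are standard (Azar et al., 2017). Writing suboptimality as an expected sum of gaps is the performance difference lemma (Kakade & Langford, 2002).

**Multiplicative changes of measure.** Comparing true and estimated suboptimality up to constants is familiar from contextual bandits (Agarwal et al., 2014). Foster et al. (2021) compare trajectory laws multiplicatively through the Hellinger distance. Levy et al. (2026b) charge the resulting error to a bonus under either kernel, and also use stopped trajectories. Lemma 5.2 is an elementary variant of these results. Our contribution is to show that such a comparison, combined with one online bonus, suffices for the optimal rate under trajectory feedback.

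## 3. Preliminaries

**Episodic RL with trajectory feedback.** Write $x=(s,a,h)$ for a state, an action and a step. There are $d=SAH$ such triples. Each has an unknown next-state distribution $P_x$ and an unknown reward distribution on $[0,1]$ with mean $R(x)$. We view $R$ as a vector in $\mathbb R^d$.

We assume a fixed initial state $s_1$. A random initial state, even with unknown law, is handled by prepending one step with zero reward, which replaces $H$ by $H+1$. By convention, step $H$ always leads back to $s_1$.

Let $\Pi_{\rm det}$ be the finite set of deterministic Markov policies. In each episode the agent plays a policy and observes the trajectory $\tau=(x_1,\dots,x_H)$, where $x_h=(s_h,a_h,h)$. It also observes $Y=\sum_h r_h$. As in Zhang et al. (2025), given $\tau$ and the past, the rewards $r_h$ are drawn independently from the distributions at the $x_h$.

The set $\mathcal T$ of trajectories has at most $(SA)^H$ elements. Let $\phi_\tau\in\{0,1\}^d$ be the indicator vector of the triples in $\tau$, so that $\mathbb E[Y\mid\tau]=\phi_\tau^\top R$.

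We write $\mathbb E_{\pi,p}$ for the expectation over a trajectory of $\pi$ under a kernel $p$, and $\mathbb E_\pi=\mathbb E_{\pi,P}$. The value of $\pi$ is $W^\pi=\mathbb E_\pi[\phi_\tau^\top R]$. Let $V_h^*$ be the optimal value function, which takes values in $[0,H-h+1]$, and let $W^*=V_1^*(s_1)$. Then $\mathrm{Regret}(K)$ is the sum of $W^*-W^\pi$ over the policies played in the $K$ episodes.

**Other notation.** For a distribution $p$ and a function $v$ on states, $pv$ is the mean of $v$ and $\mathbb V(p,v)$ is its variance. Define the total gap and total variance of a trajectory by

$$G(\tau)=\sum_h\big(V_h^*(s_h)-R(x_h)-P_{x_h}V_{h+1}^*\big),\qquad \sigma^2(\tau)=\sum_h\mathbb V(P_{x_h},V_{h+1}^*).$$

By the Bellman equation, each summand of $G$ lies in $[0,H]$. Thus $G$ and $\sigma^2/H$ take values in $[0,H^2]$. Fix $\pi^*\in\Pi_{\rm det}$ that is greedy with respect to $V^*$ at every state and step. Then $G=0$ on every trajectory of $\pi^*$, under any kernel.

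Finally, for every policy $\pi$ and kernel $p$, telescoping gives

$$\mathbb E_{\pi,p}\Big[\sum_h\big(V_h^*(s_h)-p_{x_h}V_{h+1}^*\big)\Big]=W^*.\tag{2}$$

The case $p=P$ says that $W^*-W^\pi=\mathbb E_\pi[G]$.

## 4. Technical Overview

The algorithm runs in phases with accuracy $\epsilon=H/2,H/4,\dots$. Each phase removes the policies whose suboptimality exceeds a constant times $\epsilon$.

**One identity.** Let $\hat P$ be any kernel and let $\hat Y(\tau)$ be any estimate of $\phi_\tau^\top R$. Write $\hat{\mathbb E}_\pi=\mathbb E_{\pi,\hat P}$ and $\hat W^\pi=\hat{\mathbb E}_\pi[\hat Y]$. Taking $p=\hat P$ in (2) gives

$$\hat W^\pi=W^*-\hat{\mathbb E}_\pi[G]+\hat{\mathbb E}_\pi[\xi],\qquad \xi(\tau):=\hat Y(\tau)-\phi_\tau^\top R+\sum_h(\hat P_{x_h}-P_{x_h})V_{h+1}^*.\tag{3}$$

The error $\xi$ does not depend on $\pi$, so bounding it requires no union bound over policies.

**One bonus.** Scalar concentration gives $|\xi|\le\epsilon+\epsilon\sigma^2/H^2+b$ for an observable bonus $b$. The agent plays any surviving policy with $\hat{\mathbb E}_\pi[b]>\epsilon$ and stops when there is none. Since $b$ does not depend on rewards, the regression has a fixed design.

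**One comparison.** We pass between $P$ and $\hat P$ three times:

- For $b$, to show that each episode collects bonus $\Omega(\epsilon)$ in expectation. A potential argument then bounds the length of the phase.
- For $\sigma^2/H$, to show that $\hat{\mathbb E}_\pi|\xi|=O(\epsilon)$ when the phase ends.
- For $G$, to show that the surviving policies are $O(\epsilon)$-optimal.

## 5. Algorithm

A phase with accuracy $\epsilon\le H/2$ uses the parameters

$$\iota=2\log(7S^2AHK/\delta),\qquad \gamma=H^2\iota/\epsilon+4SH^3\iota.$$

It keeps a list $\mathcal D$ of its own observations $(\tau^t,Y^t)$, from which it computes the following.

- $N(x)$ is one plus the number of visits to $x$.
- $\hat P_x$ is the empirical next-state distribution, taken to be uniform if $x$ is unvisited.
- $\Lambda=\mathbf I/d+\sum_t\phi_{\tau^t}\phi_{\tau^t}^\top$, and $w(\tau)=\min\{1,\phi_\tau^\top\Lambda^{-1}\phi_\tau\}$.
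- $\hat Y(\tau)$ is the ridge prediction $\phi_\tau^\top\Lambda^{-1}\sum_t\phi_{\tau^t}Y^t$, clipped to $[0,H]$.

These define $\hat{\mathbb E}_\pi$ and $\hat W^\pi$ as in Section 4. The bonus is

$$b(\tau)=\min\{H^2,\gamma z(\tau)\},\qquad z(\tau)=w(\tau)+\sum_h\frac1{N(x_h)}.$$

---

**Algorithm 1** (halts as soon as $K$ episodes have been played)

1. $\Pi\leftarrow\Pi_{\rm det}$, listed in a fixed order;
2. **for** $\ell=1,2,\dots$ **do**
3. &emsp; $\epsilon\leftarrow H/2^\ell$ and $\mathcal D\leftarrow\emptyset$;
4. &emsp; **while** some $\pi\in\Pi$ has $\hat{\mathbb E}_\pi[b]>\epsilon$ **do**
5. &emsp;&emsp; play the first such $\pi$ once and add $(\tau,Y)$ to $\mathcal D$;
6. &emsp; $\Pi\leftarrow\{\pi\in\Pi:\hat W^\pi\ge\max_{\pi'\in\Pi}\hat W^{\pi'}-22\epsilon\}$.

---

In Sections 5.1 and 5.2 we fix a phase and condition on everything before it. Its episodes are $t=1,\dots,n$, where $n\le K$ is random and the phase may be cut short by the budget. Episode $t$ plays $\pi^t$, and $b^t,z^t,w^t$ are the functions computed just before it. The four lemmas below are proved in Appendix B.

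### 5.1. Comparing the True and Empirical Models

**Lemma 5.1.** *There is an event $\mathcal E$ of probability at least $1-\delta/K$ on which the following hold. At all times in the phase, for all $x=(s,a,h)$ and $s'$,*

$$|\hat P_{x,s'}-P_{x,s'}|\le\frac{P_{x,s'}}{2H}+\frac{2H\iota}{N(x)},\tag{4}$$

$$|(\hat P_x-P_x)V_{h+1}^*|\le\frac{\epsilon}{H^2}\mathbb V(P_x,V_{h+1}^*)+\frac{H^2\iota}{\epsilon N(x)}.\tag{5}$$

*At the end of the phase,*

$$|\hat Y(\tau)-\phi_\tau^\top R|\le\epsilon+\frac{H^2\iota}{\epsilon}w(\tau)\quad\text{for all }\tau\in\mathcal T,\tag{6}$$

$$\sum_{t\le n}\mathbb E_{\pi^t}[b^t]\le2\sum_{t\le n}b^t(\tau^t)+2H^2\iota.\tag{7}$$

Inequality (4) yields the comparison between the two kernels.

**Lemma 5.2.** *On $\mathcal E$, the following holds at all times in the phase. Let $(p,q)$ be $(P,\hat P)$ or $(\hat P,P)$. For every $\pi\in\Pi_{\rm det}$ and every $f:\mathcal T\to[0,H^2]$,*

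$$\mathbb E_{\pi,p}[f]\le3\,\mathbb E_{\pi,q}[f]+6\min\big\{\mathbb E_\pi[b],\ \hat{\mathbb E}_\pi[b]\big\}.$$

### 5.2. Exploration and Policy Elimination

The next two lemmas bound the length of the phase and the suboptimality of its survivors.

**Lemma 5.3.** *On $\mathcal E$, we have $n\epsilon\le45\gamma d\iota=45\iota^2\,(SAH^3/\epsilon+4S^2AH^4)$.*

**Lemma 5.4.** *Suppose that $\mathcal E$ holds and the phase reaches Line 6 with $\pi^*\in\Pi$. Then $\pi^*$ survives, and every survivor $\pi$ satisfies $W^*-W^\pi\le138\epsilon$.*

### 5.3. The Final Regret Bound

**Theorem 5.5.** *Let $K\ge1$ and $\delta\in(0,1)$. For every episodic MDP with trajectory feedback, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)=O\big(\iota\sqrt{SAH^3K}+\iota^3S^2AH^4\big),$$

*where $\iota=2\log(7S^2AHK/\delta)$ and the implied constant is absolute.*

*Proof.* Let $\epsilon_\ell=H/2^\ell$, and let $n_\ell$ be the length of phase $\ell$.

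**Number of phases.** While episodes remain, $N(x)\le K$ for all $x$, so $b\ge H/K$ everywhere. A phase with $\epsilon_\ell<H/K$ therefore exhausts the budget. Hence there are at most $L=\lfloor\log_2K\rfloor+1\le\min\{K,\iota\}$ phases. With probability at least $1-\delta$, the event $\mathcal E$ holds in all of them, and we assume this from now on.

**Regret in one phase.** By Lemma 5.4 and induction, $\pi^*$ is never eliminated, and every policy played in phase $\ell\ge2$ has suboptimality at most $138\epsilon_{\ell-1}=276\epsilon_\ell$. The bound $276\epsilon_\ell$ is trivial for $\ell=1$. Put $B=45\iota^2SAH^3$. Lemma 5.3 and $n_\ell\le K$ give

$$n_\ell\epsilon_\ell\le\min\{K\epsilon_\ell,\ B/\epsilon_\ell\}+180\iota^2S^2AH^4.$$

**Summing over phases.** Split the phases according to whether $\epsilon_\ell\le\sqrt{B/K}$. On each side the minima form a geometric series with sum at most $2\sqrt{BK}$. Therefore

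$$\mathrm{Regret}(K)\le276\sum_\ell n_\ell\epsilon_\ell\le276\big(4\sqrt{BK}+180L\iota^2S^2AH^4\big).\qquad\square$$

## 6. Conclusion

The optimal regret rate under trajectory feedback follows from scalar concentration, a potential argument and one comparison of trajectory laws. The same argument reduces the lower-order terms in (1) to $\tilde O(S^2AH^4)$, which makes progress on a question raised by Zhang et al. (2025). It does not settle whether that term can be removed, or whether the optimal rate is attainable in polynomial time.

## A. Technical Lemmas

**Lemma A.1** (Freedman, 1975; cf. Beygelzimer et al., 2011). *Let $(X_t)$ be martingale differences for a filtration $(\mathcal F_t)$, with $|X_t|\le1$. Fix $\lambda\in(0,1]$ and $y>0$. With probability at least $1-e^{-y}$, for all $m$ simultaneously,*

$$\sum_{t\le m}X_t\le\lambda\sum_{t\le m}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\frac y\lambda.$$

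*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $\exp\big(\sum_{t\le m}(\lambda X_t-\lambda^2\mathbb E[X_t^2\mid\mathcal F_{t-1}])\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^y$ is at most $e^{-y}$. $\square$

**Lemma A.2** (Hoeffding, 1963). *Let $X_i$ be finitely many independent centered random variables, with $X_i$ confined to an interval of length $l_i$. If $\sum_il_i^2\le v$ and $v,y>0$, then $\Pr[|\sum_iX_i|>y]\le2e^{-2y^2/v}$.*

## B. Missing Proofs

### B.1. Proof of Lemma 5.1

We use Lemma A.1 with $y=\iota/2$, setting $X_t=0$ after the phase ends.

**Transitions.** Fix $x=(s,a,h)$, a function $v$ from states to $[0,1]$, and $\lambda\in(0,1]$. Let $\mathcal F_{t-1}$ be the history up to and including $x_h^t$. Apply Lemma A.1 to both signs of $\mathbb I[x_h^t=x]\,(v(s_{h+1}^t)-P_xv)$, whose conditional variance is $\mathbb I[x_h^t=x]\,\mathbb V(P_x,v)$. If $x$ has been visited, its number of visits is at least $N(x)/2$. Dividing by that number gives

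$$|(\hat P_x-P_x)v|\le\lambda\mathbb V(P_x,v)+\frac{\iota}{\lambda N(x)}.$$

For unvisited $x$ this is trivial, since the right side exceeds $1$. Taking $v$ to be the indicator of $s'$ and $\lambda=1/(2H)$ gives (4). Taking $v=V_{h+1}^*/H$ and $\lambda=\epsilon/H$ gives (5). The total failure probability is at most $2d(S+1)e^{-\iota/2}$.

**Rewards.** The policies played in the phase and its length depend only on its trajectories, not on its rewards. So, conditionally on $n$ and $\tau^1,\dots,\tau^n$, the rewards $r_h^t$ are independent with means $R(x_h^t)$.

Fix $\tau$, and put $\rho^2=\phi_\tau^\top\Lambda^{-1}\phi_\tau$ and $c_t=\phi_\tau^\top\Lambda^{-1}\phi_{\tau^t}$. Before clipping, the prediction error at $\tau$ equals

$$\sum_{t,h}c_t\big(r_h^t-R(x_h^t)\big)-\frac1d\,\phi_\tau^\top\Lambda^{-1}R.$$

The second term has absolute value at most $\rho$, by Cauchy–Schwarz and $R^\top\Lambda^{-1}R\le d\|R\|_2^2\le d^2$. For the first term, $\sum_t\phi_{\tau^t}\phi_{\tau^t}^\top\preceq\Lambda$ gives $\sum_{t,h}c_t^2\le H\rho^2$. By Lemma A.2, its absolute value exceeds $H\sqrt\iota\,\rho$ with probability at most $2e^{-2H\iota}$.

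Since $|\mathcal T|\le(SA)^H\le e^{H\iota}$, with probability at least $1-2e^{-\iota/2}$ every $\tau$ has error at most

$$2H\sqrt\iota\,\rho\le\epsilon+H^2\iota\rho^2/\epsilon.$$

Clipping cannot increase the error, so (6) holds when $\rho\le1$. When $\rho>1$, it holds because the clipped error is at most $H\le H^2\iota/\epsilon$.

**Bonuses.** Let $X_t=(\mathbb E_{\pi^t}[b^t]-b^t(\tau^t))/H^2$. Given the earlier episodes, $X_t$ has mean zero and variance at most $\mathbb E_{\pi^t}[b^t]/H^2$. Lemma A.1 with $\lambda=1/2$ gives (7), with failure probability at most $e^{-\iota/2}$.

The three failure probabilities sum to at most $7Sd\,e^{-\iota/2}=\delta/K$. $\square$

### B.2. Proof of Lemma 5.2

Put $\eta(x)=4SH\iota/N(x)$. Since $(1-\frac1{2H})^{-1}\le1+\frac1H\le2$, inequality (4) gives, for either choice of $(p,q)$,

$$p_{x,s'}\le(1+1/H)\,q_{x,s'}+\eta(x)/S.\tag{8}$$

Along a trajectory, let $T$ be the first $h$ with $\eta(x_1)+\dots+\eta(x_h)>1$, or $\infty$ if there is none. Set $\alpha_h=\eta(x_h)$ for $h<T$, $\alpha_h=1$ for $h=T$, and $\alpha_h=0$ for $h>T$. Then $\alpha_h$ depends only on $(x_1,\dots,x_h)$. Since $\gamma\ge4SH^3\iota$,

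$$\sum_h\alpha_h\le2\min\Big\{1,\sum_h\eta(x_h)\Big\}\le\frac{2b(\tau)}{H^2}.\tag{9}$$

Generate a full trajectory of $\pi$ under $p$, and mark some of its steps as follows. Mark step $T$ if $T\le H$. For $h<T$, after drawing $s'=s_{h+1}$, leave step $h$ unmarked with probability $\min\{1,(1+1/H)\,q_{x_h,s'}/p_{x_h,s'}\}$. This construction has two properties.

- **(a)** Given a prefix $(x_1,\dots,x_h)$ with no mark before step $h$, step $h$ is marked with probability at most $\alpha_h$. For $h<T$ this follows by summing (8) over $s'$ with $p_{x_h,s'}>(1+1/H)q_{x_h,s'}$.
- **(b)** The probability of producing a given prefix $(x_1,\dots,x_h)$ with no mark before step $h$ is at most its probability under $p$. It is also at most $(1+1/H)^H\le3$ times its probability under $q$.

Sum over the position of the first mark and the prefix leading to it. Properties (a) and (b), followed by (9), give

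$$\Pr[\text{some mark}]\le3\min_{p'\in\{p,q\}}\mathbb E_{\pi,p'}\Big[\sum_h\alpha_h\Big]\le\frac6{H^2}\min\big\{\mathbb E_\pi[b],\ \hat{\mathbb E}_\pi[b]\big\}.$$

Runs with a mark contribute at most $H^2\Pr[\text{some mark}]$ to $\mathbb E_{\pi,p}[f]$. By (b), runs with no mark contribute at most $3\,\mathbb E_{\pi,q}[f]$. $\square$

### B.3. Proof of Lemma 5.3

Episode $t$ multiplies $\det\Lambda$ by $1+\phi_{\tau^t}^\top\Lambda^{-1}\phi_{\tau^t}\ge e^{w^t(\tau^t)/2}$. The determinant starts at $d^{-d}$. The final trace is $1+nH$, so the final determinant is at most $((1+nH)/d)^d$. Also, the $j$-th visit to $x$ contributes $1/N(x)=1/j$ to the count term of $z$. Together these give

$$\sum_{t\le n}z^t(\tau^t)\le2d\log(1+KH)+d(1+\log K)\le2d\iota.$$

By Line 4 and Lemma 5.2 with $f=b^t$, every episode satisfies $\epsilon<9\,\mathbb E_{\pi^t}[b^t]$. Summing over $t$, and using (7) and $b^t\le\gamma z^t$, we get

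$$n\epsilon\le9\,(4\gamma d\iota+2H^2\iota)\le45\gamma d\iota.\qquad\square$$

### B.4. Proof of Lemma 5.4

All estimates here are taken at the end of the phase, when $\hat{\mathbb E}_\pi[b]\le\epsilon$ for every $\pi\in\Pi$. Fix such a policy.

**The variance term.** Shift the index in $\sum_hV_{h+1}^*(s_{h+1})^2$, and use $0\le P_{x_h}V_{h+1}^*\le V_h^*(s_h)\le H$. With (2), this gives

$$\mathbb E_\pi[\sigma^2]\le\mathbb E_\pi\Big[\sum_h\big(V_h^*(s_h)^2-(P_{x_h}V_{h+1}^*)^2\big)\Big]\le2H\,\mathbb E_\pi\Big[\sum_h\big(V_h^*(s_h)-P_{x_h}V_{h+1}^*\big)\Big]\le2H^2.$$

Lemma 5.2 with $f=\sigma^2/H$ now yields $\hat{\mathbb E}_\pi[\sigma^2]\le6H^2+6H\epsilon\le9H^2$.

**The error term.** Adding (6) to the sum of (5) along a trajectory gives $|\xi|\le\epsilon+\epsilon\sigma^2/H^2+\gamma z$. We also have $|\xi|\le H+H(H-1)=H^2$. Hence $|\xi|\le\epsilon+\epsilon\sigma^2/H^2+b$, and so $\hat{\mathbb E}_\pi|\xi|\le11\epsilon$. By (3),

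$$\big|\hat W^\pi-W^*+\hat{\mathbb E}_\pi[G]\big|\le11\epsilon\qquad\text{for all }\pi\in\Pi.\tag{10}$$

**Elimination.** Since $G\ge0$, inequality (10) gives $\hat W^\pi\le W^*+11\epsilon$ for all $\pi\in\Pi$. Since $\hat{\mathbb E}_{\pi^*}[G]=0$, it gives $\hat W^{\pi^*}\ge W^*-11\epsilon$. So $\pi^*$ survives Line 6.

Every survivor has $\hat W^\pi\ge\hat W^{\pi^*}-22\epsilon\ge W^*-33\epsilon$, and therefore $\hat{\mathbb E}_\pi[G]\le44\epsilon$ by (10). Finally, Lemma 5.2 with $f=G$ gives

$$W^*-W^\pi=\mathbb E_\pi[G]\le3\cdot44\epsilon+6\epsilon=138\epsilon.\qquad\square$$
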